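# The Cost of Selection in Self-Normalized Inference for Constant-Stepsize Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized confidence intervals for constant-stepsize temporal-difference (TD) learning need no bandwidth, but the contrast, stepsizes and Richardson–Romberg (RR) weights must be fixed in advance. We determine the cost of choosing them after the run. Let $\omega$ be the Gaussian width of a finite menu of candidates. With known variances, a critical value of $\omega+O(1)$ protects against every selection rule. For every problem and menu, the Brownian-bridge self-normalizer needs a critical value between $(1-o(1))\omega^2$ and $(2+o(1))\omega^2$. Both constants are attained on one four-state on-policy problem, the first by selecting a stepsize and the second by selecting RR weights. No fixed continuous self-normalizer avoids the quadratic cost. With $m$ batched bridges the cost has exact order $\omega+\omega^2/\sqrt m$, so recovering the known-variance order requires tuning to the menu. Choosing RR weights to minimize the reported length can drive coverage to zero.

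**Keywords:** temporal-difference learning, self-normalization, post-selection inference, Gaussian width, lower bounds

## 1 Introduction

### 1.1 Overview and the Cost of Selection

TD learning estimates the value of a policy from one stream of transitions. Zeng, Zhang and Shao (2026), abbreviated ZZS, attach confidence intervals to its constant-stepsize version. They combine parallel recursions by RR extrapolation and divide the estimation error by the $L^2$ norm of the centered partial-sum path. Their guarantee concerns one interval specified before the run. Their Section 8 leaves open valid inference after a data-driven choice of stepsize or RR design.

One run, however, yields many intervals. Protecting against an arbitrary choice among them requires control of

$$
\max_{\text{candidates}}\ \frac{|\text{standardized error}|}{\text{standardized self-normalizer}} .
$$

The largest numerator has limiting mean $\omega$, the Gaussian width of the menu. A self-normalizer remains random in the limit, so selection can also exploit a small denominator. We prove that both effects occur at the same candidate, whatever the correlation structure: some candidate has a numerator of order $\omega$ and a denominator of order $1/\omega$.

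| Normalization | Critical value after selection |
|---|---|
| Known variances | $\omega+O(1)$ |
| Brownian bridge, as in ZZS | between $(1-o(1))\omega^2$ and $(2+o(1))\omega^2$ |
| Any fixed continuous self-normalizer | at least of order $\omega^2$ |
| $m$ batched bridges | exact order $\omega+\omega^2/\sqrt m$ |

*Table 1. The cost of selection. The horizon tends to infinity first.*

### 1.2 Contributions

There are three main results.

**(C1)** We locate the post-selection critical value of the ZZS interval within an asymptotic factor of two, uniformly over problems and menus (Theorem 2). No independence, separation or sign condition is imposed on the candidates.

**(C2)** We prove a lower bound for every continuous self-normalizer and match it, up to constants, by a one-pass procedure (Theorem 3).

**(C3)** We construct a four-state TD problem on which tuning alone attains both constants in (C1) (Theorem 4). We also show that the shortest RR interval has vanishing coverage as the number of free weights grows (Proposition 5).

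### 1.3 Relation to Existing Work

Bridge normalization was developed by Kiefer, Vogelsang and Bunzel (2000) and Shao (2010). Li, Liang and Zhang (2023) use the class of continuous normalizers studied here. For one candidate, they show that the expected half-width is at least the known-variance half-width, a bound that goes back to Glynn and Iglehart (1990).

The reduction of post-selection inference to simultaneous inference is due to Berk et al. (2013). Nakayama (1997) builds simultaneous intervals from standardized time series for independent simulations. Chen et al. (2016) obtain simultaneous intervals from moderate deviations with a growing number of blocks. Kutta and Shao (2026) treat simultaneity over horizons, which is a different question.

| Work | Candidates | Conclusion |
|---|---|---|
| ZZS | one prespecified design and contrast | validity |
| Li, Liang and Zhang (2023) | one | validity and a width lower bound |
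| Nakayama (1997) | comparisons of independent systems | validity |
| This paper | any finite menu | matching lower and upper bounds |

*Table 2. Closest results on self-normalized intervals.*

Our lower bounds build on Neeman's (2014) multidimensional version of Borell's noise-stability inequality, which requires nonnegative correlations. Menus of contrasts or signed RR weights need not satisfy that condition. Lemma 6 adapts his proof and removes the condition at the cost of a constant. To recover the sharp constant, we combine a smooth-maximum interpolation with Talagrand's positivity principle from spin-glass theory, in the form given by Panchenko (2007). The upper bounds use Gordon's (1988) inequalities.

Sections 2 and 3 give the formulation, Section 4 the general bounds, and Section 5 their consequences for TD tuning. Section 6 discusses scope. The appendices contain the proofs.

## 2 Candidate Intervals and Self-Normalizers

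### 2.1 Parallel Recursions and Menus

For features $\varphi$ with values in $\mathbb R^d$ and discount factor $\gamma$, put

$$
A_t=\varphi(S_{t-1})\{\varphi(S_{t-1})-\gamma\varphi(S_t)\}^\top,\qquad b_t=R_t\varphi(S_{t-1}).
$$

Run $L$ recursions on the same trajectory,

$$
\theta_t^{(\ell)}=(I-\alpha_\ell A_t)\theta_{t-1}^{(\ell)}+\alpha_\ell b_t ,
$$

and stack them into $\Theta_t\in\mathbb R^{Ld}$. RR weights of order $q$ satisfy

$$
\sum_\ell w_\ell=1,\qquad \sum_\ell w_\ell\alpha_\ell^j=0\quad(1\le j\le q). \tag{1}
$$

A *candidate* is a vector $c\in\mathbb R^{Ld}$. For a scalar contrast $R\in\mathbb R^{1\times d}$, the choice $c^\top=(w_1R,\ldots,w_LR)$ gives an RR estimator, with zero weights on unused levels. A *menu* $\mathcal C$ is a set of $K$ candidates. It may vary the contrast, stepsizes and weights together.

### 2.2 Partial-Sum Paths and Normalizers

Let $\Theta^\circ$ be the vector of targets. Let $f_{n,c}$ be the linear interpolation of

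$$
s/n\ \mapsto\ n^{-1/2}\sum_{t\le s}c^\top(\Theta_t-\Theta^\circ).
$$

For any path $f$, write $\bar f(r)=f(r)-rf(1)$. The bridge $\bar f_{n,c}$ is observable.

Let $B$ be a standard Brownian motion. A *normalizer* is a nonnegative functional $\mathcal D$ on continuous paths vanishing at $0$ and $1$. It is continuous in the supremum norm, satisfies $\mathcal D(af)=|a|\mathcal D(f)$, and has $\mathcal D(\bar B)>0$ almost surely. With critical value $k$, candidate $c$ gives the interval

$$
I_{n,c}(k)=\frac1n\sum_{t\le n}c^\top\Theta_t\ \pm\ \frac{k\,\mathcal D(\bar f_{n,c})}{\sqrt n}.
$$

Up to a negligible Riemann-sum error, ZZS use $\mathcal D_1(f)=\|f\|_{L^2}$. Their tabulated quantile is the square of $k$.

Define the *sensitivity*

$$
M(\mathcal D)=\frac{\sup\{\mathcal D(f):\|f\|_\infty\le1\}}{\mathbb E\,\mathcal D(\bar B)} .
$$

It is finite by homogeneity and continuity at zero, and it is at least $1/\mathbb E\|\bar B\|_\infty$.

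## 3 Assumptions for Post-Selection Inference

**Assumption 1 (Joint functional limit).** For a positive-semidefinite $\Omega$ and a standard vector Brownian motion $W$,

$$
n^{-1/2}\sum_{t\le\lfloor nr\rfloor}(\Theta_t-\Theta^\circ)\Rightarrow\Omega^{1/2}W(r)
$$

in Skorokhod space. The menu is finite, nonrandom and independent of $n$, and $c^\top\Omega c>0$ for every $c\in\mathcal C$.

Theorem 5 of ZZS gives this limit from deterministic starts, with $\Theta^\circ$ the stacked stationary means. It requires a stationary, irreducible, aperiodic, uniformly geometrically ergodic data chain and bounded updates. It also requires a positive-stable $\mathbb EA_t$ and stepsizes at most a problem-dependent threshold $\alpha_{\mathrm{stab},p}>0$.

Define

$$
T=\Big\{\frac{\Omega^{1/2}c}{|\Omega^{1/2}c|}:c\in\mathcal C\Big\},\qquad B_v=v^\top W,
$$

$$
\omega=\mathbb E\max_{v\in T}|B_v(1)|,\qquad Q_{\mathcal D}=\max_{v\in T}\frac{|B_v(1)|}{\mathcal D(\bar B_v)} .
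$$

One always has $\sqrt{2/\pi}\le\omega\le\sqrt{2\log(2K)}$.

**Proposition 1 (Worst-case selection).** Under Assumption 1, for every $k>0$,

$$
\inf_{\hat c}\Pr\{\hat c^\top\Theta^\circ\in I_{n,\hat c}(k)\}\longrightarrow\Pr(Q_{\mathcal D}\le k),
$$

where the infimum is over all data-dependent choices $\hat c\in\mathcal C$.

The smallest critical value with coverage $1-\eta$ after every selection is therefore the $(1-\eta)$ quantile of $Q_{\mathcal D}$, denoted $k_\eta(\mathcal D)$. We compare normalizers through the standardized expected half-width

$$
H_\eta(\mathcal D)=k_\eta(\mathcal D)\,\mathbb E\,\mathcal D(\bar B).
$$

With known variances, Gaussian concentration gives the benchmark $\omega+O_\eta(1)$.

## 4 Lower and Upper Bounds

### 4.1 The Brownian-Bridge Normalizer

**Theorem 2 (Quadratic cost of selection).** For every $\delta>0$ there is $\omega_0(\delta)$ such that, under Assumption 1, $\omega\ge\omega_0(\delta)$ implies

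$$
\Pr\big\{(1-\delta)\omega^2\le Q_{\mathcal D_1}\le(2+\delta)\omega^2\big\}\ge1-\delta .
$$

Hence, for fixed $\eta\in(0,1)$ and uniformly over problems and menus,

$$
(1-o(1))\,\omega^2\le k_\eta(\mathcal D_1)\le(2+o(1))\,\omega^2\qquad(\omega\to\infty).
$$

The theorem covers menus with no nearly independent pair. For example, all correlations can exceed $0.99$ while $\omega$ is arbitrarily large.

Calibrating the critical value from the data does not help. Any common random critical value with simultaneous coverage $1-\eta$ must be at least $(1-\delta)\omega^2$ with limiting probability at least $1-\eta-\delta$.

### 4.2 General Normalizers and Batching

Let $f_{[m]}$ be the piecewise-linear interpolant of $f$ at $0,1/m,\ldots,1$, and put

$$
\mathcal D_m(f)=\sqrt m\,\|f-f_{[m]}\|_{L^2}.
$$

This is a batched form of the Cramér–von Mises normalizer of Goldsman, Kang and Seila (1999). It can be computed in one pass by restarting the ZZS accumulators in each batch.

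**Theorem 3 (Sensitivity and length).** Suppose Assumption 1 holds and $0<\eta\le1/2$.

(a) There is a universal $c_*>0$ such that every normalizer satisfies

$$
H_\eta(\mathcal D)\ge c_*\Big(\omega+\frac{\omega^2}{M(\mathcal D)}\Big).
$$

(b) Put $\omega_\eta=\omega+\sqrt{2\log(2/\eta)}$. For every $m\ge1$, we have $1/4\le\mathbb E\,\mathcal D_m(\bar B)\le1/\sqrt6$ and

$$
M(\mathcal D_m)\le8\sqrt m,\qquad k_\eta(\mathcal D_m)\le2\pi\omega_\eta\Big(1+\frac{4\omega_\eta}{\sqrt m}\Big).
$$

Consequently $H_\eta(\mathcal D_m)\asymp_\eta\omega+\omega^2/\sqrt m$.

Thus the ZZS normalizer has the best possible order among fixed continuous normalizers. The known-variance order requires sensitivity at least of order $\omega$, which for $\mathcal D_m$ means $m\gtrsim\omega^2$. Replacing $\omega$ by $\sqrt{2\log(2K)}$ in (b) gives a valid critical value that does not involve $\Omega$.

## 5 Selecting the Stepsize and the RR Design

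### 5.1 A Four-State Example

All levels see the same transitions, so one might expect tuning to create little multiplicity. The following example shows otherwise.

The states are $\mathsf o,\mathsf a,+,-$. From $\mathsf o$ the chain stays or moves to $\mathsf a$, each with probability $1/2$. From $\mathsf a$ it moves to $+$ or $-$ with equal probability. From either of these it returns to $\mathsf o$ and receives an independent uniform reward in $\{-1,1\}$. All other rewards are zero. Take $0<\gamma<1$ and

$$
\varphi(\mathsf o)=0,\qquad\varphi(\pm)=\pm e_1,\qquad\varphi(\mathsf a)=e_2 .
$$

Then $\mathbb EA_t=I/4$, and the assumptions of ZZS hold. Call a stepsize *admissible* if it lies in $(0,\min\{1/5,\alpha_{\mathrm{stab},p}\}]$. By symmetry of the rewards, the true values, the projected Bellman solution and all stationary means are zero. Bias therefore plays no role.

Put $\chi(\alpha,\beta)=\alpha\beta/(\alpha+\beta-\alpha\beta)$. Appendix D shows that the long-run covariances between levels $\alpha$ and $\beta$, for the values of states $+$ and $\mathsf a$, are

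$$
\Gamma_+=4+\chi/2,\qquad\Gamma_{\mathsf a}=\gamma^2\chi\,(4+\chi/2). \tag{2}
$$

**Theorem 4 (Both constants are attained).** Fix $\eta\in(0,1)$ in this example.

(a) For an admissible $\alpha$, let the menu consist of the first-order RR estimators of the value of $\mathsf a$ with stepsizes $(2^{-j}\alpha,2^{1-j}\alpha)$ and weights $(2,-1)$, for $1\le j\le K$. As $K\to\infty$,

$$
k_\eta(\mathcal D_1)\sim\omega^2\sim2\log K .
$$

(b) Take any $L$ distinct admissible stepsizes and an order $q$, and put $D=L-q$. For the value of $+$, there are finite menus of weights satisfying (1) such that, as $D\to\infty$,

$$
k_\eta(\mathcal D_1)\sim2\omega^2\sim2D .
$$

Both effects come from the multiplicative TD noise, which produces the terms in (2) that contain $\chi$. In (a) it is the only source of variance, and the Bonferroni correction is asymptotically exact. In (b) the levels have correlation close to one, but large signed weights amplify their differences.

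### 5.2 Reporting the Shortest Interval

The next rule uses no knowledge of the target.

**Proposition 5 (Shortest RR interval).** Fix $L$ distinct stepsizes for which the functional limit in Assumption 1 holds. Fix a scalar contrast whose $L\times L$ cross-level long-run covariance is nonsingular, and let $D=L-q\ge2$. Choose the weights satisfying (1) that minimize the length of the ZZS interval with critical value $k$. Its limiting coverage of the selected stationary target depends only on $(D,k)$. For fixed $k$, it is $O(D^{-1/2})$.

The nonsingularity condition holds for state $+$ in the example, however small the admissible stepsizes are.

### 5.3 The Horizon-Indexed Regime

Consider finitely many horizon-indexed RR designs satisfying Assumption 4(i)–(iii) of ZZS. The reduction following their Theorem 7 shows that all the stationary partial-sum paths are uniformly within $o_p(1)$ of one additive-noise process. Assumption 1 therefore applies to the stack of these RR combinations, for contrasts with positive limiting variance.

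Candidates sharing a contrast then give the same point of $T$. Selecting among these designs costs nothing asymptotically, while selecting a contrast remains subject to Theorems 2 and 3.

## 6 Discussion

Prespecification in bridge-normalized TD inference can be removed, but the critical value then has the order of the square of its known-variance counterpart. No fixed continuous normalizer improves this order. Batching does, at the price of a tuning parameter that grows with the menu.

The results let the horizon tend to infinity before the menu grows, and they do not say how long a trajectory must be. The lower bounds concern arbitrary selection after the run, with each normalizer computed from its own candidate's path. Particular selection rules may cost less. Normalizers that are discontinuous or pooled across candidates, and stepsizes adapted during the run, are not covered.

## Appendix A. Gaussian Tools

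Write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $\rho_{uv}=u^\top v$. The symbols $Z$, $g$, $h$ and $G$ denote independent standard Gaussian scalars, vectors and matrices.

**(F1) Concentration.** A 1-Lipschitz function of $g$ has variance at most one. Each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/2}$. In particular, $\mathbb E\max_Tv^\top g\ge\omega-1$.

**(F2) Comparison** (Talagrand, 1987; van Handel, 2025, Theorem 1.3). Let $X$ be a finite centered Gaussian process and $Y$ a centered process such that

$$
\Pr(|Y_u-Y_v|>t)\le2\exp\{-t^2/(2\mathbb E(X_u-X_v)^2)\}.
$$

Then $\mathbb E\max Y_v\le C\,\mathbb E\max X_v$ for a universal $C$.

**(F3) Gordon's inequalities** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). Let $S$ be a compact subset of a unit sphere. If $G$ has $J$ rows, then

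$$
\Pr\Big\{\min_{v\in S}|Gv|\ge\sqrt{J-1}-\mathbb E\max_{v\in S}v^\top g-t\Big\}\ge1-e^{-t^2/2}. \tag{3}
$$

For compact $\mathcal Y$ and $G$ of matching dimensions,

$$
\Pr\Big\{\min_{v\in S}\max_{y\in\mathcal Y}v^\top Gy<0\Big\}\le2\Pr\Big\{\min_{v\in S}\max_{y\in\mathcal Y}\big(|y|\,v^\top g+h^\top y\big)\le0\Big\}. \tag{4}
$$

**(F4) Positivity principle** (Panchenko, 2007, Theorem 1). For each $\varepsilon_1>0$ there is $\varsigma<\infty$ with the following property. The unit sphere of any dimension carries a random field $\Lambda$ that is centered Gaussian with variances at most $\varsigma^2$, conditionally on auxiliary variables. For every probability measure $\nu$ on the sphere, the probability measure $\nu_\Lambda\propto e^\Lambda\nu$ satisfies

$$
\mathbb E\,\nu_\Lambda^{\otimes2}\{(u,v):u^\top v\le-\varepsilon_1\}\le\varepsilon_1 .
$$

**(F5) Shifts and small balls.** Translate a set by a vector of Cameron–Martin norm $r$. The value of $\Phi^{-1}$ at its Gaussian measure changes by at most $r$. If the set is symmetric, its measure is multiplied by at least $e^{-r^2/2}$. Moreover,

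$$
\Pr(\|B\|_\infty<\varepsilon)\ge e^{-\pi^2/(8\varepsilon^2)},\qquad
\log\Pr\{\mathcal D_1(\bar B)\le\varepsilon\}\sim-\frac1{8\varepsilon^2}\quad(\varepsilon\downarrow0).
$$

The first bound follows by stopping the martingale $e^{\pi^2r/(8\varepsilon^2)}\cos\{\pi B(r)/(2\varepsilon)\}$. The second follows from Anderson and Darling (1952).

We also use the standard Sudakov and Slepian inequalities. Finally, the Karhunen–Loève expansion gives independent standard Gaussian vectors $g_0,g_1,\ldots$ such that, with $\zeta_{v,j}=v^\top g_j$,

$$
B_v(1)=\zeta_{v,0},\qquad
\mathcal D_1(\bar B_v)=\|\zeta_v\|_*:=\Big(\sum_{j\ge1}\frac{\zeta_{v,j}^2}{\pi^2j^2}\Big)^{1/2}. \tag{5}
$$

## Appendix B. Rare Events along a Menu

**Lemma 6 (Comparison with signed correlations).** Let $(X_v)_{v\in T}$ be centered Gaussian with unit variances and correlations $\xi_{uv}\ge|\rho_{uv}|$. If Borel sets $E_v$ satisfy $\Pr(B_v\in E_v)\ge\bar\Phi(z)$, then

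$$
\Pr(B_v\notin E_v\text{ for all }v)\le\Pr(\max_vX_v\le z).
$$

The case $\xi=\rho$ and the Hessian identity below are due to Neeman (2014).

*Proof.* First let $\xi$ be nonsingular. Put $F(x)=\Pr(X_v\le x_v\text{ for all }v)$, with subscripts denoting derivatives. Then $F_{uv}\ge0$ for $u\ne v$, and

$$
F_v(x)=\phi(x_v)\Pr(X_u-\xi_{uv}X_v\le x_u-\xi_{uv}x_v\text{ for all }u\ne v).
$$

Differentiation gives $F_{vv}+x_vF_v=-\sum_{u\ne v}\xi_{uv}F_{uv}$.

Define $\mathcal J(p)=F(x)$, where $p_v=\Phi(x_v)$. For real numbers $a_v$ and $b_v=a_v/\phi(x_v)$,

$$
\sum_{u,v}\rho_{uv}\mathcal J_{uv}a_ua_v
=\frac12\sum_{u\ne v}F_{uv}\{2\rho_{uv}b_ub_v-\xi_{uv}(b_u^2+b_v^2)\}\le0. \tag{6}
$$

The martingale

$$
p_v(r)=\varepsilon+(1-2\varepsilon)\Pr\{B_v\notin E_v\mid B_v(s),\,s\le r\}
$$

has a representation $dp_v=a_v\,dB_v$. By Itô's formula and (6), $\mathcal J(p(r))$ is a bounded supermartingale. The function $\mathcal J$ extends continuously to the closed cube, is nonnegative and increasing, and equals one at $(1,\ldots,1)$. Comparing times $0$ and $1$ and letting $\varepsilon\downarrow0$ proves the claim.

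For singular $\xi$, replace $B_v$ and $X_v$ by $\sqrt{1-s}\,B_v+\sqrt s\,B_v'$ and $\sqrt{1-s}\,X_v+\sqrt s\,Z_v$, with independent standard perturbations. The hypotheses persist. As $s\downarrow0$, the indicators of $E_v$ converge in probability, by $L^1$ approximation with continuous functions under Wiener measure. The right side also converges. ∎

**Lemma 7 (Exact hitting).** There is a universal $c_0>0$ with the following property. If $\omega\ge2$ and $\Pr(B_v\in E_v)\ge e^{-c_0\omega^2}$ for all $v\in T$, then

$$
\Pr(B_v\in E_v\text{ for some }v)\ge1-e^{-c_0\omega^2}.
$$

*Proof.* Take $X_v=(Z+v^\top Gv)/\sqrt2$. Its correlations are $(1+\rho_{uv}^2)/2\ge|\rho_{uv}|$.

Let $Y_v=|v^\top g|-\sqrt{2/\pi}$. Then $|Y_u-Y_v|\le|(u\pm v)^\top g|$ for both signs. The smaller of the two variances is

$$
2(1-|\rho_{uv}|)\le2(1-\rho_{uv}^2)=\mathbb E(u^\top Gu-v^\top Gv)^2 .
$$

By (F2), $\mathbb E\max X_v\ge2c_1\omega$ for a universal $c_1>0$. Apply Lemma 6 and (F1) with $z=c_1\omega$ and $c_0=c_1^2/2$. ∎

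The next lemma has the sharp constant, but it only brings a candidate close to the desired set.

**Lemma 8 (Approximate hitting).** Fix $\lambda>0$ and $\varepsilon\in(0,1)$. Let $f:\mathbb R^{J+1}\to[0,\infty)$ be $\lambda$-Lipschitz, and evaluate it on coordinates $0,\ldots,J$ of $\zeta_v$. Define $z$ by $\bar\Phi(z)=\mathbb E\,\bar\Phi(f(\zeta_v))$. If $\omega$ exceeds a threshold depending only on $(\lambda,\varepsilon)$, then, with $g$ independent of $W$,

$$
\mathbb E\max_{v\in T}\{v^\top g-f(\zeta_v)\}_+\ge(1-4\varepsilon)\omega-z .
$$

*Proof.* **Step 1: Interpolation.** Let $Y_v(t)$ be standard $\mathbb R^{J+1}$-valued Brownian motions with cross-covariance $\rho_{uv}tI$, so that $(Y_v(1))_v$ has the law of the truncated $(\zeta_v)_v$. Define $U$ by

$$
\bar\Phi(U(t,y))=\Pr\{Z\ge f(y+\sqrt{1-t}\,h)\}.
$$

Moving $y$ a distance $r$ enlarges this event by no more than shifting $Z$ by $\lambda r$. By (F5), $U(t,\cdot)$ is $\lambda$-Lipschitz. The function $U$ is smooth for $t<1$ and continuous at $t=1$.

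Put $x_v(t)=U(t,Y_v(t))$, so $x_v(0)=z$ and $x_v(1)=f(Y_v(1))$. Since $\bar\Phi(x_v)$ is a martingale,

$$
dx_v=b_v^\top dY_v+\tfrac12x_v|b_v|^2dt,\qquad|b_v|\le\lambda .
$$

Independently, put $X_v=\sqrt\varepsilon Z+\sqrt{1-\varepsilon}\,v^\top g$. Its correlations $\xi_{uv}=\varepsilon+(1-\varepsilon)\rho_{uv}$ satisfy $\xi_{uv}\ge|\rho_{uv}|$ unless $\rho_{uv}<-\varepsilon/2$.

**Step 2: A two-level smooth maximum.** Partition $T$ into cells $T_1,\ldots,T_N$ of radius at most $\varepsilon/8$, with distinct centers $v_i\in T$. Sudakov's inequality allows $\log(N+1)\le C_\varepsilon\omega^2$. Set

$$
\beta=\frac{(2+\lambda^2)C_\varepsilon\,\omega}{\varepsilon},\qquad
\beta'=\max\{\beta,\log|T|\},\qquad
\varepsilon_1=\min\Big\{\frac\varepsilon4,\frac{\varepsilon\omega}{\lambda^2\beta}\Big\}.
$$

The number $\varepsilon_1$ depends only on $(\lambda,\varepsilon)$. Take the field $\Lambda$ from (F4), independent of everything else. For $s\in\mathbb R^T$, define

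$$
F_i(s)=\frac1{\beta'}\log\sum_{v\in T_i}e^{\beta's_v},\qquad
\Psi(s)=\frac1\beta\log\Big(1+\sum_ie^{\beta F_i(s)+\Lambda(v_i)}\Big).
$$

Write $P_i=e^{\beta F_i+\Lambda(v_i)-\beta\Psi}$, and $\pi_v=e^{\beta'(s_v-F_i)}$ for $v\in T_i$. Then $\Psi_v=P_i\pi_v$, and for $u\ne v$,

$$
\Psi_{uv}=-\beta\Psi_u\Psi_v-(\beta'-\beta)P_i\pi_u\pi_v\mathbf 1\{u\in T_i\}\le0. \tag{7}
$$

Put $\Delta=1+\{\log(N+1)+\max_i|\Lambda(v_i)|\}/\beta$. We have

$$
|\Psi(s)-\max_v(s_v)_+|\le\Delta,\qquad\sum_v\Psi_v(s)(s_v)_-\le\Delta. \tag{8}
$$

The first bound is immediate. For the second, $\Psi\ge0$ gives

$$
(s_v)_-\le\frac{\log(1/\pi_v)}{\beta'}+\frac{\log(1/P_i)+|\Lambda(v_i)|}{\beta},
$$

and each entropy is at most the logarithm of its support size. Also, $\mathbb E\max_i|\Lambda(v_i)|\le\varsigma\sqrt{2\log(2N)}$. Therefore

$$
(2+\lambda^2)\,\mathbb E\Delta\le\varepsilon\omega+O_{\lambda,\varepsilon}(1). \tag{9}
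$$

**Step 3: The drift.** Evaluate $\Psi$ at $s=X-x(t)$. Its first two derivatives are bounded. Gaussian integration by parts in $X$ gives

$$
\mathbb E[X_v\Psi_v|b_v|^2]=\sum_u\xi_{uv}\mathbb E[\Psi_{uv}|b_v|^2].
$$

Combine this identity with Itô's formula. The diagonal terms cancel, leaving

$$
\frac d{dt}\mathbb E\Psi
=\frac12\mathbb E\sum_v\Psi_vs_v|b_v|^2
+\frac12\mathbb E\sum_{u\ne v}|\Psi_{uv}|\big(\xi_{uv}|b_v|^2-\rho_{uv}b_u^\top b_v\big).
$$

By (8), the first term is at least $-\lambda^2\mathbb E\Delta$. By symmetry in $u,v$, the second is at least

$$
\frac12\mathbb E\sum_{u\ne v}|\Psi_{uv}|(\xi_{uv}-|\rho_{uv}|)|b_v|^2 .
$$

A negative summand requires $\rho_{uv}<-\varepsilon/2$. Such points lie in different cells whose centers have inner product below $-\varepsilon/4$. By (7), the last display is at least

$$
-\lambda^2\beta\,\mathbb E\sum_{i,j}P_iP_j\mathbf 1\{v_i^\top v_j\le-\varepsilon_1\}.
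$$

Condition on $(X,Y)$ and apply (F4) to $\nu(v_i)\propto e^{\beta F_i}$. Since $P_i\le\nu_\Lambda(v_i)$, this expression is at least $-\lambda^2\beta\varepsilon_1\ge-\varepsilon\omega$.

Integrating over $t$ and using (8) and (9) gives

$$
\mathbb E\max_v\{X_v-f(\zeta_v)\}_+\ge\mathbb E\max_vX_v-z-2\varepsilon\omega-O_{\lambda,\varepsilon}(1).
$$

Here $\mathbb E\max X_v\ge(1-\varepsilon)\omega-1$. Since $f\ge0$, we also have $\{X_v-f\}_+\le|Z|+\{v^\top g-f\}_+$. The claim follows. ∎

## Appendix C. Proofs of the General Bounds

*Proof of Proposition 1.* Every rule covers when all intervals cover. Equality holds for the rule that selects a noncovering interval whenever one exists. Assumption 1 and continuous mapping give the stated limit, provided $Q_{\mathcal D}$ has no atoms. This holds because $W(1)$ is independent of $\bar W$. Given $\bar W$, the statistic is a maximum of finitely many atomless variables. ∎

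*Proof of Theorem 2, lower bound.* All limits are as $\omega\to\infty$, uniformly in $T$. Fix $\vartheta\in(0,1)$ and $0<\tau<\min\{1,c_0(1-\vartheta)^2/9\}$. Put

$$
a=\vartheta\omega/\sqrt2,\qquad r=1/(2a),\qquad s=\sqrt{1-\tau^2}.
$$

Write $W=sW'+\tau W''$ with independent Brownian motions, and correspondingly $\zeta_v=s\zeta_v'+\tau\zeta_v''$. We use $W'$ to find many nearly suitable candidates and $W''$ to correct one of them.

Choose $J$ so large that, with probability at least $1-1/\omega$, the coordinates beyond $J$ of every $\zeta_v'$ have $\|\cdot\|_*$-seminorm at most $\tau r$. Let

$$
E=\{y\in\mathbb R^{J+1}:y_0\ge a,\ \|y\|_*\le r\},\qquad f=2\tau^{-2}\operatorname{dist}(\cdot,E).
$$

By (F5), the Gaussian measure of $E$ is at least

$$
\exp\Big\{-(1+o(1))\Big(\frac{a^2}2+\frac1{8r^2}\Big)\Big\}=\exp\{-(1+o(1))\vartheta^2\omega^2/2\}.
$$

Since $\bar\Phi(f)=1/2$ on $E$, the number $z$ in Lemma 8 is at most $(\vartheta+o(1))\omega$.

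The conditional expectation of $\max_v\{v^\top g-f(\zeta_v')\}_+$ given $W'$ is $2\tau^{-2}$-Lipschitz in $(g_0',\ldots,g_J')$. By Lemma 8 and (F1), it exceeds $(1-\vartheta)\omega/2$ with probability tending to one. Candidates with $f(\zeta_v')>2\omega$ contribute at most $\mathbb E(\max_vv^\top g-2\omega)_+\le1$. Hence, with probability tending to one,

$$
T'=\{v:f(\zeta_v')\le2\omega\}
$$

has width at least $(1-\vartheta)\omega/3$.

Condition on $W'$. For each $v\in T'$, there is $d_v\in\mathbb R^{J+1}$ with $|d_v|\le\tau^2\omega$ such that the truncation of $\zeta_v'+d_v$ lies in $E$. Put $e_v=\zeta_v''-sd_v/\tau$. By (F5), the event

$$
|e_{v,0}|\le1,\qquad\|e_v\|_*\le r/\sqrt\tau
$$

has probability at least

$$
\exp\{-\tau^2\omega^2/2-(1+o(1))\tau a^2/2\}\ge e^{-\tau\omega^2}.
$$

Apply Lemma 7 to $T'$ and $W''$. By the choice of $\tau$, some $v\in T'$ realizes this event with probability tending to one. For that candidate, $\zeta_v=s(\zeta_v'+d_v)+\tau e_v$, so

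$$
Q_{\mathcal D_1}\ge\frac{sa-1}{r(1+\tau+\sqrt\tau)}=(1+o(1))\frac{s\,\vartheta^2\omega^2}{1+\tau+\sqrt\tau}.
$$

Take $\vartheta$ close to one and then $\tau$ close to zero. ∎

*Proof of Theorem 2, upper bound.* Let $G=(g_0,\ldots,g_J)$ and

$$
\mathcal Y_k=\Big\{y\in\mathbb R^{J+1}:y_0=-1,\ \sum_{j=1}^J\pi^2j^2y_j^2\le k^2\Big\}.
$$

With the seminorm truncated at $J$,

$$
\max_{y\in\mathcal Y_k}v^\top Gy=k\|\zeta_v\|_*-\zeta_{v,0}. \tag{10}
$$

Truncation only decreases the seminorm. Thus (4), applied to $T\cup(-T)$, gives

$$
\Pr(Q_{\mathcal D_1}>k)\le2\Pr\Big\{h^\top y\le|y|\max_{v\in T}|v^\top g|\text{ for all }y\in\mathcal Y_k\Big\}. \tag{11}
$$

Take $k=(2+\delta)\omega^2$, $\mu=(2+\delta/2)\omega^2$, $J=\lceil\mu^2\rceil$ and $a_j=(1+\pi^2j^2/\mu^2)^{-1}$. Integral comparison and Chebyshev's inequality give

$$
\sum_{j=1}^Ja_jh_j^2=(1+o_p(1))\frac\mu2,\qquad\sum_{j=1}^Ja_j^2h_j^2=(1+o_p(1))\frac\mu4 .
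$$

Choose $y_0=-1$ and $y_j=2\mu^{-1/2}a_jh_j$. Since $\pi^2j^2a_j^2=\mu^2(a_j-a_j^2)$, we obtain, in probability,

$$
\sum_j\pi^2j^2y_j^2\sim\mu^2,\qquad h^\top y\sim\sqrt\mu,\qquad|y|\to\sqrt2 .
$$

Thus $y\in\mathcal Y_k$ with probability tending to one, and $h^\top y/|y|\sim\omega\sqrt{1+\delta/4}$. By (F1), $\max_T|v^\top g|=\omega+O_p(1)$. The right side of (11) therefore tends to zero. ∎

*Proof of Theorem 3(a).* Rescale so that $\mathbb E\,\mathcal D(\bar B)=1$.

The maximizer of $|B_v(1)|$ is independent of the bridges. Its normalizer is therefore at most $8$ with probability at least $7/8$. Also, $\max_v|B_v(1)|\ge c_2\omega$ with probability at least $3/4$, for a universal $c_2>0$. This follows from (F1) for large $\omega$ and from a single candidate for bounded $\omega$. Hence $k_\eta\ge c_2\omega/8$. Because $M(\mathcal D)$ is bounded below, this proves the claim for bounded $\omega$.

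For large $\omega$, put $a=\omega\sqrt{c_0/2}\ge2$ and

$$
E=\{f:\sup_r|f(r)-ar|<1/a\}.
$$

By (F5), $\Pr(B\in E)\ge e^{-2a^2}=e^{-c_0\omega^2}$. Every $f\in E$ has $f(1)\ge a/2$ and $\|\bar f\|_\infty\le2/a$. Lemma 7 gives

$$
Q_{\mathcal D}\ge\frac{a^2}{4M(\mathcal D)}=\frac{c_0\omega^2}{8M(\mathcal D)}
$$

with probability greater than $1/2$. Combine the two bounds. ∎

*Proof of Theorem 3(b).* Expanding the independent bridges on the $m$ batches gives

$$
\mathcal D_m(\bar B_v)^2=\sum_{i=1}^m\sum_{j\ge1}\frac{(v^\top g_{ij})^2}{m\pi^2j^2}.
$$

Its mean is $1/6$. Keeping only $j=1$ gives $\mathbb E\,\mathcal D_m\ge\pi^{-1}\sqrt{2/\pi}>1/4$. Since $\mathcal D_m(f)\le2\sqrt m\|f\|_\infty$, the sensitivity is at most $8\sqrt m$.

Let $J=\lceil16\omega_\eta^2/m\rceil$, and let $G$ have rows $g_{ij}^\top$ for $i\le m$ and $j\le J$. By (3), with probability at least $1-\eta/2$,

$$
\min_T|Gv|\ge\sqrt{mJ-1}-\omega_\eta\ge\sqrt{mJ}/2 .
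$$

On this event every normalizer is at least $1/(2\pi\sqrt J)$. By (F1), all numerators are at most $\omega_\eta$ with probability at least $1-\eta/2$. Finally, $\sqrt J\le1+4\omega_\eta/\sqrt m$. ∎

## Appendix D. Proofs for TD Tuning

The next lemma uses the usual convex-duality converse to Gordon's bound; compare Stojnic (2013).

**Lemma 9 (All directions).** Let $W$ have dimension $D$, and put $V=\int_0^1\bar W\bar W^\top dr$ and $g=W(1)$. For each $\delta\in(0,2)$ there is $c_\delta>0$ such that, for large $D$,

$$
\sup_{|v|=1}\frac{|B_v(1)|}{\mathcal D_1(\bar B_v)}=(g^\top V^{-1}g)^{1/2}>(2-\delta)D
$$

with probability at least $1-e^{-c_\delta D}$.

*Proof.* The equality is Cauchy–Schwarz. Put $k=(2-\delta)D$ and $a_j=(1+\pi^2j^2/k^2)^{-1}$, so that $\sum_{j\ge1}a_j\le k/2$. Every $y\in\mathcal Y_k$ satisfies $|y|\ge1$ and $\sum_{j\ge1}y_j^2/a_j\le|y|^2$. Hence

$$
\mathbb E\max_{y\in\mathcal Y_k}\frac{h^\top y}{|y|}\le\mathbb E|h_0|+\mathbb E\Big(\sum_ja_jh_j^2\Big)^{1/2}\le1+\sqrt{k/2}.
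$$

Apply (3) to the directions $y/|y|$, with $t=(\sqrt{D-1}-1-\sqrt{k/2})/2$, and let $J\to\infty$. With probability at least $1-e^{-t^2/2}$, the convex set of all vectors $Gy$ has distance at least $t$ from zero. A separating unit vector $v$ makes the untruncated right side of (10) negative. ∎

*Proof of (2).* On cycle $j$, let $\sigma_j$ be the sign of the state visited after $\mathsf a$. Let $\epsilon_j$ be $\sigma_j$ times the ensuing reward. These are independent uniform signs. Each parameter coordinate is updated once per cycle:

$$
x_j^{(1)}=(1-\alpha)x_{j-1}^{(1)}+\alpha\epsilon_j,\qquad
x_j^{(2)}=(1-\alpha)x_{j-1}^{(2)}+\alpha\gamma\sigma_jx_{j-1}^{(1)} .
$$

Each new value is held for $\tau_j$ steps. The $\tau_j$ are i.i.d., independent of the signs, and have mean $4$ and variance $2$.

Both stationary recursions have the form $x_j^\alpha=(1-\alpha)x_{j-1}^\alpha+\alpha m_j^\alpha$, with bounded stationary martingale differences $m_j^\alpha$. If $\mu=\mathbb Em_j^\alpha m_j^\beta$, then $\mathbb Ex_j^\alpha x_j^\beta=\mu\chi(\alpha,\beta)$. Telescoping gives

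$$
\sum_{j\le N}\tau_jx_j^\alpha=\sum_{j\le N}\{4m_j^\alpha+(\tau_j-4)x_j^\alpha\}+O(1).
$$

The summands on the right are stationary ergodic martingale differences with cross-level covariance $\mu(16+2\chi)$. The number of cycles by time $n$ is asymptotic to $n/4$. The martingale functional central limit theorem and a random time change give long-run covariance $\mu(4+\chi/2)$. For the first coordinate $\mu=1$, and for the second $\mu=\gamma^2\chi$. ∎

*Proof of Theorem 4.* The representation

$$
\chi(\alpha,\beta)=\sum_{i\ge0}\alpha(1-\alpha)^i\beta(1-\beta)^i
$$

shows that $\chi$ is strictly positive definite on distinct admissible stepsizes. Its pointwise square is positive semidefinite, and $\chi(\alpha,\beta)\le\min\{\alpha,\beta\}$.

(a) Write $\beta_j=2^{-j}\alpha\le1/10$. By (2), candidate $j$ has long-run variance at least

$$
4\gamma^2\beta_j\Big(\frac4{2-\beta_j}-\frac8{3-2\beta_j}+\frac1{1-\beta_j}\Big)\ge\frac{4\gamma^2\beta_j}7 .
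$$

For $i<j$, the absolute covariance is at most $81\gamma^2\beta_j$. The correlations are therefore $O(2^{-|i-j|/2})$.

Given $\varepsilon>0$, a fixed thinning of the grid makes all correlations at most $\varepsilon$. Slepian's inequality gives $\omega^2\ge(1-\varepsilon-o(1))2\log K$. Hence $\omega^2\sim2\log K$, and Theorem 2 gives the lower bound on $k_\eta$.

For the upper bound, (5) and a union bound give

$$
\Pr(Q_{\mathcal D_1}>k)\le K\,\mathbb Ee^{-k^2\mathcal D_1(\bar B)^2/2}=K\sqrt{k/\sinh k}.
$$

Thus $k_\eta\le(2+o(1))\log K$.

(b) The homogeneous equations in (1) define a space of dimension $D$, on which $w\mapsto\sum_\ell w_\ell$ is nonzero. Both facts follow from the Vandermonde determinant. Identify this space with $\mathbb R^D$ using the inner product $\Gamma_+$.

Up to sign, the directions of weights satisfying (1) are dense in the unit sphere. Along increasing finite menus with dense union, $\omega$ increases to $\mathbb E|g|\sim\sqrt D$, and $Q_{\mathcal D_1}$ increases to $(g^\top V^{-1}g)^{1/2}$. Choose a sufficiently fine menu for each $D$. Lemma 9 gives the lower bound and Theorem 2 the upper bound. ∎

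*Proof of Proposition 5.* Use the same identification with the given covariance. The weights then form an affine hyperplane with some unit normal $e$. The minimizer is a continuous function of the bridge matrix wherever that matrix is positive definite, which holds almost surely in the limit.

The limiting minimizer is proportional to $V^{-1}e$. The selected statistic therefore converges, up to sign, to

$$
\frac{e^\top V^{-1}g}{(e^\top V^{-1}e)^{1/2}} .
$$

By rotational invariance, this law depends only on $D$. Given $V$, it is centered Gaussian with variance

$$
\frac{e^\top V^{-2}e}{e^\top V^{-1}e}\ge e^\top V^{-1}e .
$$

The last quantity has the law of $g^\top V^{-1}g/|g|^2$. By Lemma 9 with $\delta=1$ and (F1), it exceeds $D/2$ except with exponentially small probability. The limiting coverage is thus at most $k\sqrt{2/D}$ plus a term exponentially small in $D$. ∎
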